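\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathbf{e}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Short Convergence Proof for Cautious Reinforcement Learning\\ via Projection Overflow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stochastic primal-dual method of Zhang, Bedi, Wang and Koppel (2020) for finite discounted Markov decision processes with a convex risk on the occupancy measure. Their main theorem bounds the number of samples after which the output is nearly feasible and nearly optimal in expectation. We give a shorter, self-contained proof for the same algorithm with the same parameters. The idea is to keep the part of each value update that the projection cuts off, which we call the \emph{overflow}. Squaring the identity that defines it gives a drift inequality, and summing the same identity bounds the constraint violation. The proof needs no optimal multiplier, no KKT conditions and no regret bound against a data-dependent comparator. It also gives an explicit constant and a guarantee for the policy extracted from the output.
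\end{abstract}

\section{Introduction}

A reinforcement learning (RL) agent learns to act from sampled transitions of a system whose dynamics it does not know. It is usually scored by its expected discounted return, a linear function of the occupancy measure of its policy \citep{puterman}. To model risk, \citet{zhang} subtract from the return a function of the occupancy measure, which they call \emph{caution}. Their main theorem treats convex cautions. It states that a stochastic primal-dual method finds an $\epsilon$-feasible, $\epsilon$-optimal occupancy measure from a number of samples nearly linear in the number of state-action pairs.

The original proof, in Appendices A--D of that paper, treats the algorithm as a two-player game. It bounds the regret of each player and splits the duality gap into six terms. The value player is compared with a best response to the final output. This comparator depends on all the samples, and a martingale inequality of \citet{bach} is imported to handle it. Passing from the gap to feasibility then takes an optimal multiplier, the Karush--Kuhn--Tucker (KKT) conditions, positivity of the optimal state occupancy, and a bound on the multiplier.

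The closest analyses that we know also choose a comparator in hindsight. For risk-neutral problems, \citet{cheng} use the value function of the output policy. \citet{jin} and \citet{neu} handle the dependence on the data by a second regret analysis, applied to the ghost iterates of \citet{nemirovski}. \citet{bai} extend the cautious method to constrained problems, keeping both the regret decomposition and the multiplier bound. The earlier analysis of \citet{wang} tracks the distance to a fixed optimal pair instead, but it controls a weaker gap and needs ergodicity to reach the same sample complexity. See \citet{belomestny} for a recent survey.

Another approach comes from queueing. The drift-plus-penalty method regards a multiplier as a queue of past constraint violations and tracks its squared length. The convergence bounds of \citet{neely} and \citet{wei} use unbounded queues, whose length is controlled through assumptions on Lagrange multipliers. \citet{supit} allow finite buffers, and their analysis relies on the backlog concentrating near an optimal multiplier.

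In this paper, we look for a proof that (1) leaves the algorithm and its parameters unchanged, (2) assumes nothing extra, and (3) imports no result from duality theory or online learning. We obtain one by reading the value iterate as a finite buffer and accounting for what spills out of it. In particular, we:
\begin{itemize}
\item bound the duality gap by squaring and by summing a single identity for this overflow, with a potential that depends only on the current iterate (Theorem \ref{thm:gap});
\item deduce the main theorem of \citet{zhang} without an optimal multiplier, together with a guarantee for the output policy (Theorem \ref{thm:main}).
\end{itemize}
The individual tools are known. Writing a projection as an additive reflection term is standard in stochastic approximation \citep{kushner}, and squaring and summing a queue recursion is the usual drift-plus-penalty device. The estimate \eqref{eq:exp} is the exponential-weights calculation familiar from bandit problems \citep{auer}, and \citet{wang} and \citet{zhang} use it too. Versions of the rounding step, Lemma \ref{lem:round}, appear in \citet{abbasi}, \citet{jin} and \citet{bai}. Our contribution is the use of the overflow to combine these into a short proof.

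\section{Preliminaries}

\subsection{Discounted Markov Decision Process}
Let $\cS$ and $\cA$ be finite sets of states and actions, let $\gamma\in(0,1)$ be the discount factor, and let $\xi$ be any probability vector on $\cS$. Action $a$ moves state $s$ to $s'$ with probability $P_a(s,s')$ and pays $\hat r_{ss'a}\in[0,1]$. The mean reward of the pair $(s,a)$ is $r_{sa}$. We write
\[
n:=|\cS||\cA|,\qquad H:=(1-\gamma)^{-1},\qquad \cL:=\{\lambda\in\RR^{\cS\times\cA}:\lambda\ge0,\ \|\lambda\|_1=H\}.
\]
The indices $i,j$ range over state-action pairs, $\e_s$ and $\e_{sa}$ are coordinate vectors, and $\|\cdot\|$ is the Euclidean norm.

\subsection{Flow Constraint and Occupancy Measures}
Define the flow operator $B\lambda:=\sum_{a}(I-\gamma P_a^\top)\lambda_a$, where $\lambda_a=(\lambda_{sa})_{s\in\cS}$. A policy $\pi$ has transition matrix $P_\pi(s,s'):=\sum_a\pi(a|s)P_a(s,s')$. By substitution,
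\begin{equation}\label{eq:factor}
\lambda_{sa}=d_s\,\pi(a|s)\ \text{ for all }s,a\qquad\Longrightarrow\qquad B\lambda=(I-\gamma P_\pi^\top)d.
\end{equation}
The occupancy measure of $\pi$ is $\lambda^\pi_{sa}:=d^\pi_s\,\pi(a|s)$, where $d^\pi:=\sum_{k\ge0}(\gamma P_\pi^\top)^k\xi$. The $k$-th term of this series is nonnegative and has mass $\gamma^k$. Hence $\lambda^\pi\in\cL$, and $B\lambda^\pi=\xi$ by \eqref{eq:factor}.

\section{Caution-Sensitive Policy Optimization}

Given a caution function $\rho$ and a weight $c>0$, the problem of \citet{zhang} is
\begin{equation}\label{eq:problem}
\max_{\lambda\in\cL}\ F(\lambda):=\ip{\lambda,r}-c\rho(\lambda)\qquad\text{s.t.}\qquad B\lambda=\xi.
\end{equation}
For example, $\rho(\lambda)$ may be the largest mass that $\lambda$ places on any of several dangerous sets of states. We denote an optimal solution by $\lambda^*$. Every $\lambda^\pi$ is feasible, so $F(\lambda^\pi)\le F(\lambda^*)$. Any $\lambda\in\cL$ with positive entries, feasible or not, \emph{induces} the policy $\pi(a|s)=\lambda_{sa}/\sum_{a'}\lambda_{sa'}$.

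\section{Stochastic Primal-Dual Method}

Fix a constant $C>0$, to be specified in Section \ref{sec:conv}. The method is built on the Lagrangian and the box
\[
L(v,\lambda):=F(\lambda)+\ip{v,\xi-B\lambda},\qquad \cV:=\{v\in\RR^{\cS}:\|v\|_\infty\le2C\}.
\]
Since $B\lambda^*=\xi$, the duality gap used by \citet{zhang} equals, for any pair $(\bar v,\bar\lambda)$,
\begin{equation}\label{eq:gap}
L(\bar v,\lambda^*)-\min_{v\in\cV}L(v,\bar\lambda)
=F(\lambda^*)-F(\bar\lambda)+2C\|\xi-B\bar\lambda\|_1=:\cG(\bar\lambda).
\end{equation}
We work with $\cG$ and make no further use of $L$.

Algorithm \ref{alg} restates their method. In their notation, $g^t=\hat\nabla_vL(v^t,\lambda^t)$ and $\ell^t=-\hat\partial_\lambda L(v^t,\lambda^t)$. The update of $\lambda$ is the closed form of their Kullback--Leibler proximal step followed by normalization. The Euclidean projection $\Pi_\cV$ clips each coordinate to $[-2C,2C]$.

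\begin{algorithm}[ht]
\caption{Cautious RL \citep{zhang}}\label{alg}
\textbf{Input:} number of samples $T$, stepsizes $\alpha,\beta$, shifts $M_1,M_2$, mixing weight $\delta$.\\
\textbf{Initialize:} any $v^1\in\cV$, and $\lambda^1:=(H/n)\one$.\\
\textbf{for} $t=1,\dots,T$:
\begin{enumerate}
\item Draw $(s_t,a_t)$ from $\zeta^t:=(1-\delta)\lambda^t/H+(\delta/n)\one$. Draw $s'_t\sim P_{a_t}(s_t,\cdot)$ and $\bar s_t\sim\xi$.
\item Obtain an estimate $\hat u^t$ of a subgradient of $\rho$ at $\lambda^t$, and set
\begin{align}
g^t&:=\e_{\bar s_t}+\frac{\lambda^t_{s_ta_t}}{\zeta^t_{s_ta_t}}\,(\gamma\e_{s'_t}-\e_{s_t}),\label{eq:g}\\
\ell^t&:=\frac{M_1-\hat r_{s_ts'_ta_t}+v^t_{s_t}-\gamma v^t_{s'_t}}{\zeta^t_{s_ta_t}}\,\e_{s_ta_t}+c\hat u^t+M_2\one.\label{eq:ell}
\end{align}
\item Update
\begin{equation}\label{eq:update}
v^{t+1}:=\Pi_\cV(v^t-\alpha g^t),\qquad
\lambda^{t+1}_i:=\frac{H\lambda^t_i\exp(-\beta\ell^t_i)}{\sum_j\lambda^t_j\exp(-\beta\ell^t_j)}.
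\end{equation}
\end{enumerate}
\textbf{Output:} $\bar\lambda:=\frac1T\sum_{t=1}^T\lambda^t$ and $\bar v:=\frac1T\sum_{t=1}^Tv^t$.
\end{algorithm}

\section{Convergence Analysis}\label{sec:conv}

This section states the guarantees for Algorithm \ref{alg} and explains the identity behind them. We need one condition, which is part of Assumption 5.1 of \citet{zhang}.

\begin{assumption}\label{ass}
The function $\rho$ is convex. At any $\lambda\in\cL$, the subgradient oracle returns a vector $\hat u$ with $\|\hat u\|_\infty\le\sigma$ whose conditional mean, given the earlier iterations, belongs to $\partial\rho(\lambda)$.
\end{assumption}

The assumption is in force from now on, and we take
\[
C:=(1+c\sigma)H,
\]
so that $\cV$ is the box of \citet{zhang}. At each point of $\cL$, the concave function $F$ has a supergradient of $\ell_\infty$ norm at most $1+c\sigma$. Thus $F$ is $(1+c\sigma)$-Lipschitz on $\cL$ in the $\ell_1$ norm, and in particular $\lambda^*$ exists. The constant $C$ limits what can be gained by violating the flow constraint.

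\begin{lemma}\label{lem:round}
If $\lambda\in\cL$ has positive entries and induces the policy $\pi$, then
\[
|F(\lambda)-F(\lambda^\pi)|\le C\|\xi-B\lambda\|_1 .
\]
\end{lemma}
Appendix \ref{app:round} contains the proof. The next result is Theorem 5.3 of \citet{zhang} with an explicit constant.

\begin{theorem}[\textbf{Duality gap}]\label{thm:gap}
Run Algorithm \ref{alg} with
\[
M_1=4C,\quad M_2=c\sigma,\quad \delta\in[0,\tfrac12],\quad
\alpha=\frac CH\sqrt{\frac{|\cS|}{T}},\quad \beta=\frac1C\sqrt{\frac{\log n}{nT}}.
\]
Then, for every $T\ge1$,
\[
\EE\Big[L(\bar v,\lambda^*)-\min_{v\in\cV}L(v,\bar\lambda)\Big]
\le100\,\frac{1+c\sigma}{(1-\gamma)^2}\sqrt{\frac{|\cS||\cA|\log(|\cS||\cA|)}{T}}.
\]
\end{theorem}

The proof, in Appendix \ref{app:gap}, rests on the \emph{overflow} $z^t\in\RR^{\cS}$, defined by
\begin{equation}\label{eq:overflow}
v^t-\alpha g^t=v^{t+1}+\alpha z^t.
\end{equation}
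If $z^t_s>0$, then coordinate $s$ was clipped to $2C$. If $z^t_s<0$, it was clipped to $-2C$. Therefore
\begin{equation}\label{eq:wall}
\ip{v^{t+1},z^t}=2C\|z^t\|_1 .
\end{equation}
When \eqref{eq:overflow} is squared, the cross term \eqref{eq:wall} supplies an $\ell_1$ penalty with exactly the weight that appears in \eqref{eq:gap}. When \eqref{eq:overflow} is summed, it bounds the flow residual by the average overflow, up to a boundary term and sampling noise. A regret analysis obtains the penalty by measuring the distance from $v^t$ to a vertex of $\cV$ that is known only at the end of the run. Keeping \eqref{eq:wall} lets us measure the distance to the origin, so conditional expectations can be taken one step at a time.

Theorem \ref{thm:gap} and Lemma \ref{lem:round} together give the main theorem.

\begin{theorem}[\textbf{Feasibility and optimality}]\label{thm:main}
Let $\epsilon>0$. Run Algorithm \ref{alg} with the parameters of Theorem \ref{thm:gap} and
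\[
T\ge10^4\,\frac{|\cS||\cA|\log(|\cS||\cA|)\,(1+c\sigma)^2}{(1-\gamma)^4\epsilon^2}.
\]
Then $\bar\lambda\ge0$ and $\|\bar\lambda\|_1=(1-\gamma)^{-1}$ on every run, and
\begin{equation}\label{eq:main}
\EE\Big\|\sum_{a\in\cA}(I-\gamma P_a^\top)\bar\lambda_a-\xi\Big\|_1\le\frac{(1-\gamma)\epsilon}{1+c\sigma},
\qquad
\EE\big[F(\lambda^*)-F(\bar\lambda)\big]\le\epsilon.
\end{equation}
In addition, the policy $\bar\pi$ induced by $\bar\lambda$ satisfies $\EE[F(\lambda^*)-F(\lambda^{\bar\pi})]\le\epsilon$.
\end{theorem}

See Appendix \ref{app:main} for the proof. Up to and including \eqref{eq:main}, this is Theorem 5.4 of \citet{zhang}. Their statement prints the bound on the flow residual without an expectation, but their proof establishes it in expectation. Appendix \ref{app:example} shows that it cannot hold almost surely, so the expectation is necessary.

The last assertion of Theorem \ref{thm:main} concerns the policy that is actually deployed and is not part of the original theorem. We also allow $\xi$ to have zero entries, because no multiplier has to be bounded, and we allow $\delta=0$.

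\section{Conclusions}

We proved the sample complexity theorem for cautious RL with convex risk by tracking the overflow of the projected value update. The proof consists of one drift inequality, one variance computation and one geometric series. We did not revisit the other results of \citet{zhang}, on Kullback--Leibler cautions and on the nonconvex variance risk. A natural next question is whether the overflow also simplifies the analysis when the values and occupancy measures are approximated by features.

\appendix
\section*{\centering Supplementary Material}

\section{Proof of Lemma \ref{lem:round}}\label{app:round}
\begin{proof}
Let $d_s:=\sum_a\lambda_{sa}$. By \eqref{eq:factor}, $(I-\gamma P_\pi^\top)(d^\pi-d)=\xi-B\lambda$. Since $P_\pi^\top$ does not increase the $\ell_1$ norm,
\[
\|\lambda^\pi-\lambda\|_1=\|d^\pi-d\|_1=\Big\|\sum_{k\ge0}(\gamma P_\pi^\top)^k(\xi-B\lambda)\Big\|_1\le H\|\xi-B\lambda\|_1 .
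\]
Multiplying by the Lipschitz constant $1+c\sigma$ of $F$ gives the claim.
\end{proof}

\section{Proof of Theorem \ref{thm:gap}}\label{app:gap}
\begin{proof}
If $n=1$, then $\cL=\{\lambda^*\}$ and the gap is zero. Let $n\ge2$, and let $\EE_t$ denote expectation given everything drawn before iteration $t$.

\medskip\noindent
\textbf{Step 1. Moments of the samples.}
Let $u^t:=\EE_t\hat u^t\in\partial\rho(\lambda^t)$. The denominators in \eqref{eq:g} and \eqref{eq:ell} cancel the sampling probabilities, so
\begin{equation}\label{eq:means}
\EE_tg^t=\xi-B\lambda^t,\qquad \EE_t\ell^t=B^\top v^t-(r-cu^t)+(M_1+M_2)\one.
\end{equation}
By construction, $\lambda^t\in\cL$ and $0<\lambda^t_i\le2H\zeta^t_i$. Hence $\|g^t\|\le1+2\sqrt2H\le4H$.

Since $|v^t_s-\gamma v^t_{s'}|\le2C(1+\gamma)=4C-2-2c\sigma$, the numerator in \eqref{eq:ell} lies in $[0,8C-2c\sigma]$. The entries of $c\hat u^t+M_2\one$ lie in $[0,2c\sigma]$. Thus $0\le\ell^t_i\le8C/\zeta^t_i$ and $\EE_t\ell^t_i\le8C$. In particular $\lambda^t_i\ell^t_i\le16HC$, and
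\begin{equation}\label{eq:second}
\EE_t\sum_i\lambda^t_i(\ell^t_i)^2\le16HC\sum_i\EE_t\ell^t_i\le128\,nHC^2 .
\end{equation}

\medskip\noindent
\textbf{Step 2. Squaring the overflow identity.}
Consider the potential
\[
\Phi_t:=\frac{\|v^t\|^2}{2\alpha}+\frac1\beta\sum_i\lambda^*_i\log\frac{H}{\lambda^t_i}\ \ge0,
\qquad\text{for which}\qquad
\Phi_1\le\frac{2C^2|\cS|}{\alpha}+\frac{H\log n}{\beta}.
\]
Take squared norms in \eqref{eq:overflow}, use \eqref{eq:wall} and $\|g^t\|\le4H$, and drop $\alpha^2\|z^t\|^2$. This gives
\begin{equation}\label{eq:square}
\frac{\|v^{t+1}\|^2-\|v^t\|^2}{2\alpha}+2C\|z^t\|_1\le-\ip{v^t,g^t}+8\alpha H^2 .
\end{equation}
By \eqref{eq:update}, together with $\log x\le x-1$ and $e^{-y}\le1-y+y^2/2$ for $y\ge0$,
\begin{equation}\label{eq:exp}
\log\frac{\lambda^t_i}{\lambda^{t+1}_i}
=\beta\ell^t_i+\log\sum_j\frac{\lambda^t_j}{H}e^{-\beta\ell^t_j}
\le\beta\ell^t_i-\frac\beta H\ip{\lambda^t,\ell^t}+\frac{\beta^2}{2H}\sum_j\lambda^t_j(\ell^t_j)^2 .
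\end{equation}
Multiply \eqref{eq:exp} by $\lambda^*_i/\beta$, sum over $i$, add \eqref{eq:square}, and apply $\EE_t$. With \eqref{eq:second} and $K:=8\alpha H^2+64\beta nHC^2$, we obtain
\begin{align*}
\EE_t\big[\Phi_{t+1}-\Phi_t+2C\|z^t\|_1\big]
&\le\ip{\lambda^*-\lambda^t,\EE_t\ell^t}-\ip{v^t,\EE_tg^t}+K\\
&=\ip{\lambda^t-\lambda^*,r-cu^t}+K\\
&\le F(\lambda^t)-F(\lambda^*)+K .
\end{align*}
The equality follows from \eqref{eq:means}: the terms in $v^t$ cancel because $B\lambda^*=\xi$, and the shifts cancel because $\lambda^*$ and $\lambda^t$ have the same mass. The last line is the subgradient inequality for $\rho$.

Now take expectations and average over $t$. Let $Z:=\frac1T\sum_t\|z^t\|_1$ be the average overflow. Since $\Phi_{T+1}\ge0$ and $F$ is concave, the chosen stepsizes give
\begin{equation}\label{eq:A}
\EE\big[F(\lambda^*)-F(\bar\lambda)+2CZ\big]\le\frac{\Phi_1}{T}+K
\le\frac{HC}{\sqrt T}\Big(10\sqrt{|\cS|}+65\sqrt{n\log n}\Big).
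\end{equation}

\medskip\noindent
\textbf{Step 3. Summing the overflow identity.}
By \eqref{eq:means}, $T(\xi-B\bar\lambda)=\sum_t\EE_tg^t$. Summing \eqref{eq:overflow} over $t$ therefore yields
\[
T(\xi-B\bar\lambda)=-\sum_{t=1}^Tz^t+\frac{v^1-v^{T+1}}{\alpha}+\sum_{t=1}^T(\EE_tg^t-g^t).
\]
The first term has $\ell_1$ norm at most $TZ$, and the second at most $4C|\cS|/\alpha=4H\sqrt{|\cS|T}$. The third is a sum of martingale differences. These are orthogonal, so its mean squared Euclidean norm is at most $\sum_t\EE\|g^t\|^2\le16H^2T$. By Cauchy--Schwarz, its mean $\ell_1$ norm is at most $4H\sqrt{|\cS|T}$. Hence
\begin{equation}\label{eq:B}
\EE\|\xi-B\bar\lambda\|_1\le\EE Z+8H\sqrt{|\cS|/T}.
\end{equation}
Combining \eqref{eq:gap}, \eqref{eq:A} and \eqref{eq:B},
\[
\EE\,\cG(\bar\lambda)\le\frac{HC}{\sqrt T}\Big(26\sqrt{|\cS|}+65\sqrt{n\log n}\Big)\le100\,HC\sqrt{\frac{n\log n}{T}},
\]
where we used $|\cS|\le n$ and $26/\sqrt{\log2}<32$. Finally, $HC=(1+c\sigma)/(1-\gamma)^2$.
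\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{proof}
Each $\lambda^t$ lies in $\cL$ and has positive entries, so the same holds for $\bar\lambda$. Theorem \ref{thm:gap} and the choice of $T$ give $\EE\,\cG(\bar\lambda)\le\epsilon$. The objective bound in \eqref{eq:main} follows from \eqref{eq:gap}. By Lemma \ref{lem:round},
\[
\cG(\bar\lambda)\ge\big[F(\lambda^*)-F(\lambda^{\bar\pi})\big]+C\|\xi-B\bar\lambda\|_1 .
\]
Both terms on the right are nonnegative, since $\lambda^{\bar\pi}$ is feasible for \eqref{eq:problem}. Each therefore has mean at most $\epsilon$. The first gives the bound for $\bar\pi$. The second, divided by $C=(1+c\sigma)/(1-\gamma)$, gives the residual bound in \eqref{eq:main}.
\end{proof}

\section{Necessity of the Expectation in Theorem \ref{thm:main}}\label{app:example}

This example is not used in the proofs. Take two absorbing states, one action, zero rewards, $\rho=0$ with exact subgradients, and $\xi=(\frac12,\frac12)$. Then $B\lambda=\lambda/H$. With positive probability, $s_t=1$ for all $t\le T$. On this event,
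\[
\ell^t_1-\ell^t_2=\frac{4C+(1-\gamma)v^t_1}{\zeta^t_1}\ge2C,
\qquad\text{so}\qquad
\frac{\lambda^t_1}{H}\le\frac{\lambda^t_1}{\lambda^t_2}\le e^{-2C\beta(t-1)} .
\]
Since $2C\beta=\sqrt{2\log2/T}$, averaging over $t$ gives $\bar\lambda_1/H=O(T^{-1/2})$. Hence $\|\xi-B\bar\lambda\|_1=1-O(T^{-1/2})$ with positive probability. No bound on the residual that tends to zero as $T\to\infty$ can therefore hold almost surely.

\end{document}
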